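# Cubic Radial Basis Function Surrogates Learn Curvature: A Superlinearly Convergent Derivative-Free Multiobjective Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial basis function trust region methods interpolate $n+1$ well-placed sites together with sites recycled from earlier iterations. Their analysis uses only full linearity, which affine interpolation already provides. We ask whether the recycled sites improve the order of accuracy. For the cubic kernel with a linear tail they do, although this interpolant reproduces no non-affine quadratic. The gradient error on a ball of radius $r$ is at most $C\theta^Tr$, where $\theta<1$ and $T$ counts the well-sampled shells around the ball. The exponential dependence on $T$ cannot be improved. We deduce that a multiobjective trust region method with $n+2$ feasible evaluations per iteration approaches a nondegenerate limit at the rate $e^{-ct^2}$. The feasible set may be any closed convex set with interior points.

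**Keywords:** multiobjective optimization; trust region methods; derivative-free optimization; radial basis functions; superlinear convergence

## 1. Introduction

When some objectives of a multiobjective problem come from a simulation, derivatives are often unavailable and function values dominate the cost. Trust region methods then replace these objectives by surrogates and store all evaluations for later use.

Berkemeier and Peitz [1] developed such a method with radial basis function (RBF) surrogates and hard convex constraints. In their experiments, cubic RBF models often need less than half the evaluations of the best polynomial alternative. Their theory cannot see this advantage, because it only uses that the gradient error is $O(r)$ on a region of radius $r$.

Can the recycled sites reduce this error to $o(r)$? There are reasons to doubt it. The cubic kernel is scale invariant, its tail is linear, and almost all old sites lie far outside the current trust region.

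The closest earlier results are the following.

- In [2,3], RBF models are made fully linear and global convergence is proven for one objective. This is extended to several objectives in [1].
- In [4], quadratic interpolation models are combined with Pascoletti–Serafini steps. The derivative-free multiobjective cubic regularization method of [5] uses $O(n^2)$ evaluations per objective and iteration.
- Superlinear convergence is known for the multiobjective Newton method [6] and for quasi-Newton methods [7]. Greedy quasi-Newton methods have rates of the form $e^{-ct^2}$ [8]. These methods work with explicit Hessians or Hessian approximations.
- Superconvergence of kernel interpolation [9] concerns sites that fill a domain. The local estimates in [10] allow the spacing to grow sublinearly with distance. An optimization history typically has a spacing comparable to the distance from its limit.

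We show that the cubic interpolant gains a constant factor of accuracy from every well-sampled shell of old sites (Theorem 1). We then give a variant of the method in [1] that produces such shells and converges superlinearly (Theorem 3). To our knowledge, no superlinear rate was known for trust region methods based on RBF interpolation with a linear tail.

Two ideas in the proof have predecessors. Testing an equation against a weighted copy of its solution follows the work of Mayboroda and Maz'ya on polyharmonic equations [11]. Bounding the energy outside a shell by the energy in it is the discrete Grönwall argument used in [10] and in the earlier work cited there.

Section 2 treats criticality and Section 3 the interpolation error. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 gives two examples on the sharpness of the error bound, and Section 7 concludes.

## 2. Criticality and Second-Order Growth

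We consider
$$\min_{x\in\mathcal X} f(x),\qquad f=(f_1,\dots,f_k).$$
Some objectives are *expensive* and available only through their values. The others are *cheap* and may be used directly. Inequalities between vectors are componentwise. The norm $|\cdot|$ is Euclidean, and $B(z,r)$ is a closed ball. The letters $c,C$ denote positive constants that may change from line to line. Put
$$p=\max\{3,\lceil (n+3)/2\rceil\}.$$

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex with nonempty interior, all $f_\ell$ belong to $C^p(\mathbb R^n)$, and $\{x\in\mathcal X:f(x)\le f(x_0)\}$ is bounded for the starting point $x_0\in\mathcal X$.

A *descent direction* at $x\in\mathcal X$ is a vector $d\in\mathcal X-x$ with $\langle\nabla f_\ell(x),d\rangle<0$ for all $\ell$. The point is *critical* if there is none. Up to the choice of norm, the criticality measure of [1] is
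$$\omega(x)=\max_{d\in\mathcal X-x,\ |d|\le1}\ \min_\ell\ -\langle\nabla f_\ell(x),d\rangle .$$
We need a variant that also controls distances near the boundary of $\mathcal X$.

**Definition 1.** For $x\in\mathcal X$ and vectors $g=(g_1,\dots,g_k)$, let $\chi(x,g)$ be the largest $\rho\ge0$ for which some $d\in\mathcal X-x$ satisfies
$$|d|\le\rho,\qquad \langle g_\ell,d\rangle\le-\rho^2\quad\text{for all }\ell .$$
We write $\chi(x)$ if $g_\ell=\nabla f_\ell(x)$.

**Lemma 1.**

(a) $\min\{1,\omega(x)\}\le\chi(x)$, and $\chi(x)=0$ exactly if $x$ is critical.

(b) $|\chi(x,g)-\chi(x,g')|\le\max_\ell|g_\ell-g'_\ell|$.

(c) If $d\in\mathcal X-x$ and $\rho\ge\max\{\chi(x),|d|\}$, then $\max_\ell\langle\nabla f_\ell(x),d\rangle\ge-\chi(x)\rho$.

(d) Let $x_i\to x$ in $\mathcal X$. If $x$ is critical, then $\chi(x_i)\to0$. Otherwise $\liminf\chi(x_i)>0$.

**Definition 2.** A *multiplier* at a critical point $x^*$ is a vector $\lambda\ge0$ with $\sum\lambda_\ell=1$ and $\langle\sum\lambda_\ell\nabla f_\ell(x^*),y-x^*\rangle\ge0$ for all $y\in\mathcal X$. The point is *nondegenerate* if $\sum\lambda_\ell\nabla^2f_\ell(x^*)$ is positive definite for every multiplier.

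**Lemma 2.** Let $x^*$ be a nondegenerate critical point. There is $\sigma\in(0,1]$ such that, for all $x,y\in\mathcal X$ near $x^*$,
$$\max_\ell\,[f_\ell(y)-f_\ell(x)]\ge\sigma|y-x|^2-\chi(x)\max\{\chi(x),|y-x|\}.\tag{1}$$
If $x_t\to x^*$ in $\mathcal X$ and $f(x_{t+1})\le f(x_t)$, then for all large $t$ and all $t'\ge t$,
$$|x_{t'}-x_t|\le\chi(x_t)/\sigma,\qquad \chi(x_{t'})\le C\chi(x_t).\tag{2}$$

Both lemmata are proven in Appendix A.

## 3. Cubic Surrogate Models

### 3.1. Interpolation and Poised Shells

All measures below are signed and finitely supported. A measure is *balanced* if it annihilates affine functions. A *spline* on a finite set $\Xi$ is a function
$$G(x)=\text{affine}(x)+\int|x-y|^3\,d\mu(y),\qquad \mu\text{ balanced and supported on }\Xi .$$
If $\Xi$ contains $n+1$ affinely independent sites, every function has a unique interpolating spline. This is the cubic model of [1,2].

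Let $H=H^{(n+3)/2}(\mathbb R^n)$, with dual space $H^*$ and dual norm $\|\cdot\|_*$. It embeds into the bounded continuous functions. Multiplication by a function with bounded derivatives up to order $p$ is continuous on $H$.

We use two Fourier transforms [12, Ch. 6 and 8]. Up to positive factors, the generalized transform of $|x|^3$ is $|\zeta|^{-n-3}$, and the transform of $\phi(x)=(1+|x|)e^{-|x|}$ is $(1+|\zeta|^2)^{-(n+3)/2}$. They have the following consequences.

- **(F1)** For balanced $\mu$, the energy $E(\mu)=\iint|x-y|^3d\mu\,d\mu$ equals $c\int|\hat\mu|^2|\zeta|^{-n-3}d\zeta$. If $G$ interpolates $u\in H$, then $E(\mu)=\int u\,d\mu$, and hence $E(\mu)\le C\|u\|_H^2$.
- **(F2)** $|\nabla G(x)-\nabla G(y)|^2\le12E(\mu)|x-y|$. This is the Cauchy–Schwarz inequality for $E$, applied to $\mu$ and $(\delta_{x+\tau v}-\delta_x-\delta_{y+\tau v}+\delta_y)/\tau$ as $\tau\to0$.
- **(F3)** For every measure $\nu$, $\|\nu\|_*^2=c\iint\phi(x-y)\,d\nu\,d\nu$.
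- **(F4)** Convolution with the product of $|x|^3$ and a smooth compactly supported cutoff maps $H^*$ continuously to $H$.

The relevant notion of poisedness involves more than quadratic forms. Let
$$\mathcal Q=\{x\mapsto x^TBx+|x|\langle v,x\rangle:\ B=B^T,\ v\in\mathbb R^n\},\qquad \|Q\|=\max_{|x|=1}|Q(x)| .$$
This space has dimension $D=n(n+3)/2$.

**Definition 3.** Fix a center $z$ and let $A_j=\{x:2^{j-1}\le|x-z|\le2^{j+1}\}$. A *shell* is a set $A_I=\bigcup_{j\in I}A_j$, where $I$ is a finite interval of integers. It is *$\Lambda$-poised* for $\Xi$ if

(i) at most $\Lambda$ of the annuli $A_j$, $j\in I$, meet $\Xi$, and

(ii) for every $Q\in\mathcal Q$ there is a site $\xi\in\Xi\cap A_I$ with $\|Q\|\,|\xi-z|^2\le\Lambda|Q(\xi-z)|$.

A simplex $\xi_0,\dots,\xi_n$ is *$\Lambda$-regular* if the matrix with columns $\xi_i-\xi_0$ has condition number at most $\Lambda$.

The sites of one shell may lie at very different distances from $z$. They can therefore come from different iterations of a rapidly converging method. For the rest of this section we translate $z$ to $0$.

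### 3.2. A Weighted Energy

Define
$$K(x,y)=|x-y|^3-|x|^3-|y|^3+3\langle x,y\rangle(|x|+|y|).$$
For a spline $G$ with measure $\mu$, balancedness gives
$$G(x)=G(0)+\langle\nabla G(0),x\rangle+\int K(x,y)\,d\mu(y).\tag{3}$$
Write $S=|x|+|y|$, $d=|x-y|$ and $q=S^2-d^2=2(|x||y|+\langle x,y\rangle)$. Substituting $2\langle x,y\rangle=|x|^2+|y|^2-d^2$ yields
$$K=\tfrac12(S-d)^2(S+2d)=q^2\,\frac{S+2d}{2(S+d)^2}.\tag{4}$$
For any measure $\nu$, balanced or not, put
$$W(\nu)=\iint(|x|+|y|)K(x,y)\,d\nu\,d\nu=2\iint|x|K(x,y)\,d\nu\,d\nu .$$
We measure the size of $\nu$ on $A_j$ by
$$e_j(\nu)=4^j\sup\Big\{\Big|\int u(2^{-j}x)\,d\nu(x)\Big|:\ \|u\|_H\le1,\ \operatorname{supp}u\subseteq A_0\Big\}.$$

**Lemma 3.** For every measure $\nu$ and every $Q\in\mathcal Q$,
$$\Big|\int Q\,d\nu\Big|^2\le C\|Q\|^2W(\nu),\qquad \sum_je_j(\nu)^2\le CW(\nu),$$
where $C$ depends only on $n$.

*Proof.* An atom at $0$ contributes nothing, so assume there is none. From (4) we obtain
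$$SK=\frac38q^2+\frac{q^3}{8}\,\frac{S+3d}{(S+d)^3},\qquad
\frac{S+3d}{(S+d)^3}=\int_0^\infty e^{-S/\tau}\phi\Big(\frac{x-y}\tau\Big)\frac{d\tau}{\tau^3}.$$
By (F3), the last kernel is positive semidefinite. So is $q^3/8-|x|^3|y|^3$, as one sees by expanding the cube.

Let $b(x)=|x|^3e^{-|x|}$ and define $\nu_\tau$ by $\int u\,d\nu_\tau=\int(bu)(x/\tau)\,d\nu(x)$. The Schur product theorem and (F3) give
$$W(\nu)\ge\frac38\iint q^2\,d\nu\,d\nu+c\int_0^\infty\tau^4\|\nu_\tau\|_*^2\,\frac{d\tau}\tau .$$
The first claim follows from
$$\frac14\iint q^2\,d\nu\,d\nu=\Big(\int|x|^2d\nu\Big)^2+2\Big|\int|x|x\,d\nu\Big|^2+\Big\|\int xx^Td\nu\Big\|_F^2 .$$
For the second, let $\tau\in[2^j,2^{j+1}]$ and let $u$ be as in the definition of $e_j$. Since $b$ is smooth and positive away from $0$, we can write $u(2^{-j}x)=(b\tilde u)(x/\tau)$ with $\|\tilde u\|_H\le C$. Thus $e_j(\nu)\le C\tau^2\|\nu_\tau\|_*$. Square, integrate with respect to $d\tau/\tau$, and sum over $j$. ∎

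### 3.3. Interaction of Scales

Fix a smooth $\psi\ge0$ supported in $A_0$ such that the functions $\psi_j=\psi(2^{-j}\cdot)$ sum to $1$ away from $0$. Given a measure $\mu$, write
$$\mu_j=\psi_j\mu,\qquad e_j=e_j(\mu),\qquad [u]_j=4^{-j}\|\psi\,u(2^j\cdot)\|_H .$$
Directly from the definitions,
$$\Big|\int u\,d\mu_j\Big|\le[u]_j\,e_j.\tag{5}$$
Define
$$g_i(x)=|x|\int K(x,y)\,d\mu_i(y),\qquad Q_i(x)=\frac38\int q(x,y)^2\,d\mu_i(y).$$
Note that $Q_i\in\mathcal Q$. The next lemma says that $g_i$ is small far inside $A_i$ and close to $Q_i$ far outside it.

**Lemma 4.** We have $\|Q_i\|\le Ce_i$ and
$$[g_i-\mathbf 1_{i<j}Q_i]_j\le C2^{-|i-j|}e_i .$$

*Proof.* The first bound follows from (5), since $q(x,\cdot)^2$ ranges over a bounded subset of $\mathcal Q$ for $|x|=1$. For the second, homogeneity allows us to take $j=0$.

If a smooth kernel $N$ on $A_0\times A_0$ has all derivatives up to order $2p$ bounded by $\delta$, then (5) gives
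$$\Big[\int N(\cdot,2^{-i}y)\,d\mu_i(y)\Big]_0\le C\delta\,4^{-i}e_i.\tag{6}$$

Let $|i|\le3$. Then $\|\mu_i\|_*\le Ce_i$ by (5). The term $|x-y|^3$ of $K$ is handled by (F4), and the other terms by (6).

Let $|i|\ge4$ and $\varepsilon=2^{-|i|}$. By (4),
$$K(x,\varepsilon y)=\varepsilon^2q(x,y)^2\,\Theta(x,y,\varepsilon),$$
where $\Theta$ is smooth on $A_0\times A_0\times[0,1/16]$ and $\Theta(x,y,0)=3/(8|x|)$.

For $i<0$, the kernel $|x|K(x,\varepsilon y)-\frac38q(x,\varepsilon y)^2$ satisfies the hypothesis of (6) with $\delta=C\varepsilon^3$. For $i>0$, the kernel $|x|K(x,y/\varepsilon)=\varepsilon^{-3}|x|K(y,\varepsilon x)$ satisfies it with $\delta=C/\varepsilon$. In both cases (6) gives $C\varepsilon e_i$. ∎

### 3.4. The Error Bound

**Theorem 1.** Given $n$, $\Lambda$ and $R$, there are $C>0$ and $\theta\in(0,1)$ with the following property. Let $\Xi\subset B(z,R)$ be finite, $z\in\Xi$ and $0<r\le R$. Suppose that

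- $\Xi\cap B(z,r)$ contains the vertices of a $\Lambda$-regular simplex, and
- there are $T\ge0$ $\Lambda$-poised shells about $z$, disjoint from each other and from $B(z,r)$.

Then the spline $m$ interpolating a scalar function $f\in C^p(\mathbb R^n)$ on $\Xi$ satisfies
$$\max_{B(z,r)}|\nabla f-\nabla m|\le C\,\theta^T\,r\,\|f\|_{C^p(B(z,4R))}.$$

*Proof.* Let $z=0$ and $\|f\|_{C^p(B(0,4R))}\le1$.

*Step 1: The error functional.* Take distinct $x',x''\in B(0,r)$ and put $\lambda=(\delta_{x'}-\delta_{x''})/|x'-x''|$. With $\mathcal I$ the interpolation operator, define a measure $\mu$ by
$$\int u\,d\mu=\int(u-\mathcal Iu)\,d\lambda .$$
It suffices to prove $|\int f\,d\mu|\le C\theta^Tr$.

The measure $\mu-\lambda$ is supported on $\Xi$, and $\mu$ annihilates all splines on $\Xi$. In particular $\mu$ is balanced. By symmetry of the kernel, $\int|\cdot-y|^3d\mu(y)$ is annihilated by every balanced measure on $\Xi$. It therefore agrees on $\Xi$ with an affine function. Subtracting that function gives a spline $G$ with measure $\mu$ and $G|_\Xi=0$.

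Let $L_G=\max_{B(0,r)}|\nabla G|$. Since $G$ vanishes on a regular simplex in $B(0,r)$, (F2) gives $L_G^2\le CrE(\mu)$. Also
$$E(\mu)=\int G\,d\mu=\int G\,d\lambda\le L_G.$$
Hence $L_G\le Cr$.

As $G(0)=0$, the function $|x|G(x)$ has Lipschitz constant at most $2rL_G$ on $B(0,r)$. By (3) and Lemma 3,
$$W(\mu)=2\int|x|G\,d\lambda-2\int|x|\langle\nabla G(0),x\rangle\,d\mu\le Cr^2+CrW(\mu)^{1/2}.$$
Thus $W(\mu)\le Cr^2$. Put
$$\bar e_j=\sum_i2^{-|i-j|}e_i,\qquad U_J=\sum_{j\ge J}\bar e_j^{\,2}.$$
Lemma 3 and Young's convolution inequality show that $U_J\le Cr^2$ for all $J$.

*Step 2: What a poised shell controls.* Define
$$P_j(x)=|x|\langle\nabla G(0),x\rangle+\sum_{i<j}Q_i(x),\qquad P_j\in\mathcal Q .$$
By (3) and Lemma 4, $[\,|x|G-P_j]_j\le C\bar e_j$.

Let $\xi\in\Xi\cap A_j$. Some $j'$ with $|j'-j|\le1$ has $\psi_{j'}(\xi)\ge1/2$. Since $G(\xi)=0$, the Sobolev embedding gives $|P_{j'}(\xi)|\le C|\xi|^2\bar e_{j'}$. Moreover $\bar e_{j'}\le2\bar e_j$ and $\|P_j-P_{j'}\|\le C\bar e_j$. Therefore
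$$|P_j(\xi)|\le C|\xi|^2\bar e_j .$$

Now let $I=\{J,\dots,J'\}$ index one of the $T$ shells, and put $V=\sum_{j\in I}\bar e_j^{\,2}$. All atoms of $\mu$ in this shell are sites. By (i), the sum $P_j-P_J=\sum_{J\le i<j}Q_i$ has at most $\Lambda$ nonzero terms for $j\in I$. So $|P_J(\xi)|\le C|\xi|^2V^{1/2}$ at all sites of the shell, and (ii) gives
$$\|P_J\|\le CV^{1/2}.\tag{7}$$

*Step 3: Decay across a poised shell.* The measure $\nu=\sum_{j\ge J}\mu_j$ lives outside $B(0,r)$, so it is supported on $\Xi$. Hence
$$0=\int|x|G\,d\nu=\int P_J\,d\nu+\sum_{i<J}\int(g_i-Q_i)\,d\nu+\frac12W(\nu).$$
By (5) and Lemma 4, the middle term is bounded in absolute value by
$$C\sum_{i<J\le j}2^{i-j}e_ie_j\le C\bar e_J^{\,2}.$$
By (7) and Lemma 3, the first term is bounded by $CV^{1/2}W(\nu)^{1/2}$. Consequently
$$W(\nu)\le CV.\tag{8}$$

For $i>J$ we have $e_i(\nu)=e_i$, so Lemma 3 gives $\sum_{i>J}e_i^2\le CV$. For $j\ge J$,
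$$\bar e_j\le2^{J-j}\bar e_J+\sum_{i>J}2^{-|i-j|}e_i .$$
Young's inequality now yields $U_J\le C_1V=C_1(U_J-U_{J'+1})$ with a constant $C_1>1$. That is,
$$U_{J'+1}\le(1-1/C_1)\,U_J.\tag{9}$$

*Step 4: Conclusion.* Write $f=\text{affine}+Q_f+F$, where $Q_f(x)=\frac12x^T\nabla^2f(0)x$ and $F$ is the Taylor remainder. Only indices with $2^{j-1}\le R$ can have $e_j\ne0$. For these, Taylor's theorem gives $[F]_j\le C2^j$. If $T=0$, then (5), Lemma 3 and $W(\mu)\le Cr^2$ finish the proof.

If $T\ge1$, count the shells from the inside, and let $J$, $V$, $\nu$ belong to the $\lceil T/2\rceil$-th one. Applying (9) to the shells inside it gives
$$U_J\le C(1-1/C_1)^{T/2}r^2.$$
The shells outside it all meet $B(0,R)$, so $2^J\le C2^{-T/2}$. By (5),
$$\Big|\int F\,d\mu\Big|\le C\sum_{2^{j-1}\le R}2^je_j\le C\big(2^Jr+U_J^{1/2}\big).$$

For the quadratic part, (8) and Lemma 3 give $|\int Q_f\,d\nu|\le CU_J^{1/2}$. Put $M=\int yy^Td(\mu-\nu)$. The even part of $P_J$ is $\frac32x^T(M+(\operatorname{tr}M)\mathrm{Id})x$, and the linear map $M\mapsto M+(\operatorname{tr}M)\mathrm{Id}$ is invertible. By (7),
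$$\Big|\int Q_f\,d(\mu-\nu)\Big|\le C\|M\|\le CU_J^{1/2}.$$
Adding these three bounds proves the theorem. ∎

## 4. The Algorithm and Its Descent Steps

### 4.1. Sampling

Each iteration samples a single simplex. Varying its shape will be enough to produce poised shells.

**Lemma 5.** Let $n\ge2$. For almost every choice of points $v_{i,j}\in\mathcal X$, $0\le i<D$, $0\le j\le n$, each simplex $(v_{i,0},\dots,v_{i,n})$ is nondegenerate and the following holds. For every $R$ there is $c>0$ such that
$$\max_{i,j}|Q(o_i+v_{i,j})|\ge c\|Q\|\qquad\text{for all }Q\in\mathcal Q,\quad o_0,\dots,o_{D-1}\in B(0,R).\tag{10}$$

*Proof.* Degenerate simplices form a null set. A nonzero $Q$ is real analytic on the connected set $\mathbb R^n\setminus\{0\}$. Its zero set is therefore semialgebraic of dimension at most $n-1$. Hence the semialgebraic set
$$\{(Q,(y_{i,j})):\|Q\|=1,\ Q(y_{i,j})=0\text{ for all }i,j\}$$
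has dimension at most $D-1+D(n+1)(n-1)=Dn^2-1$. Its image under the map to the edge vectors $(y_{i,j}-y_{i,0})\in\mathbb R^{Dn^2}$ is a null set.

Thus, for almost every choice, no nonzero $Q$ vanishes on a translate of each of the $D$ vertex sets. Compactness gives (10). ∎

We fix such a choice.

**Algorithm 1.** Choose $\gamma\in(0,1)$, $\beta>0$ and $w_0,\Delta_0\in(0,1]$. Set $h_{-1}=h_0=\Delta_0$ and $\Xi=\{x_0\}$, and evaluate $f(x_0)$. For $t=0,1,\dots$:

1. **Sample.** With $i=\lfloor t/2\rfloor\bmod D$, evaluate $f$ at $x_t+h_t(v_{i,j}-x_t)$ for $j=0,\dots,n$. Add these sites to $\Xi$.

2. **Model.** For each expensive objective, let $m_\ell$ be its interpolating spline on all of $\Xi$. For each cheap one, let $m_\ell=f_\ell$. Put $\chi^m_t=\chi(x_t,(\nabla m_\ell(x_t))_\ell)$.

3. **Step.** Let $\mathcal C_t$ be the connected component containing $x_t$ of
$$\{x\in\mathcal X\cap B(x_t,\Delta_t):m(x)\le m(x_t)\}.$$
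Choose $w\in[w_0,1]^k$ and let $x_t^+$ maximize $\min_\ell\,(m_\ell(x_t)-m_\ell(x))/w_\ell$ over $\mathcal C_t$. Put $\pi_t=\min_\ell\,(m_\ell(x_t)-m_\ell(x_t^+))$.

4. **Test.** Evaluate $f(x_t^+)$ and add $x_t^+$ to $\Xi$. The iteration is *successful* if $\pi_t>0$ and
$$f(x_t)-f(x_t^+)\ge\gamma\,(m(x_t)-m(x_t^+)).$$
   - If it is successful, set $x_{t+1}=x_t^+$. Set $\Delta_{t+1}=\min\{2\Delta_t,1\}$ if $\Delta_t^2\le\beta\pi_t$, and $\Delta_{t+1}=\Delta_t$ otherwise.
   - If it is unsuccessful, set $x_{t+1}=x_t$ and $\Delta_{t+1}=\Delta_t/2$.

5. **Sampling radius.** With $\bar h_t=\max\{h_{t-1},h_t\}$, set
$$h_{t+1}=\min\{\bar h_t,\ \Delta_{t+1},\ \chi_t^m+2^{-t}h_t\}.$$

An iteration costs at most $n+2$ evaluations, all in $\mathcal X$. The sequence $\bar h_t$ is nonincreasing, and we have $0<h_t\le\Delta_t$ and $\bar h_t\le2\Delta_t$.

**Remark 1.** Step 3 is the Pascoletti–Serafini step of [4] and [1, Appendix B], restricted to a connected component. One may take for $w$ the ideal point direction, normalized and clipped below at $w_0$. Step 4 is the strict acceptance test of [1]. The separate sampling radius, a device familiar from Powell's methods [13], replaces the criticality routine.

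### 4.2. Sufficient Decrease

From now on Assumption 1 holds and $n\ge2$. We write $\chi_t=\chi(x_t)$. Constants may depend on the problem and the run, but not on $t$.

All sites and trust regions lie in a fixed ball. Let $L$ be a Lipschitz constant of the objective gradients there. By (F1), applied to cutoffs of the objectives, and (F2), the model gradients are uniformly $1/2$-Hölder continuous on this ball. Since $x_t\in\Xi$, Theorem 1 with $T=0$ gives
$$|\nabla m_\ell(x)-\nabla f_\ell(x)|\le C_0(h_t+|x-x_t|)\qquad\text{for }x\in B(x_t,1).\tag{11}$$

**Lemma 6.** There are $c_0,c_1>0$ such that the following hold.

(a) If $|x_t^+-x_t|<\Delta_t$, then $x_t^+$ is critical for $m$ on $\mathcal X$.

(b) Suppose $|\nabla m_\ell(x)-\nabla f_\ell(x)|\le\chi_t/4+C_0|x-x_t|$ for all $\ell$ whenever $|x-x_t|\le\min\{\chi_t,\Delta_t\}$. Then $\pi_t\ge c_0\chi_t\min\{\chi_t,\Delta_t\}$.

(c) If $h_t\le c_1\chi_t$, then $\chi_t^m\ge\chi_t/2$ and (b) applies. If $\Delta_t\le c_1\chi_t$, the iteration is successful.

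(d) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\min\{\chi_t^m,\Delta_t\}\ge\varepsilon$ implies $\pi_t\ge\varepsilon'$.

*Proof.* (a) A short segment from $x_t^+$ along a model descent direction would stay in $\mathcal C_t$ and improve the objective of Step 3.

For (b) and (d), consider a feasible segment $[x_t,x]$ in the trust region along which all models decrease. It lies in $\mathcal C_t$, so
$$\pi_t\ge w_0\min_\ell\,(m_\ell(x_t)-m_\ell(x)).\tag{12}$$

(b) Assume $\chi_t>0$ and take $d$ as in Definition 1 for $\rho=\chi_t$. Put
$$\alpha=\min\{1,\ \Delta_t/\chi_t,\ 1/(4C_0+4L)\}.$$
On $[x_t,x_t+\alpha d]$ we have $|\nabla m_\ell-\nabla f_\ell(x_t)|\le\chi_t/2$, and hence $\langle\nabla m_\ell,d\rangle\le-\chi_t^2/2$. Now (12) gives $\pi_t\ge w_0\alpha\chi_t^2/2$.

(c) Take $c_1\le\min\{1,1/(4C_0)\}$. The first claim follows from (11) and Lemma 1(b). If $\Delta_t\le c_1\chi_t$, then (b) gives $\pi_t\ge c_0\chi_t\Delta_t$. By (11), actual and predicted decreases differ by at most $2C_0\Delta_t^2$. This is at most $(1-\gamma)\pi_t$ if $c_1$ is small.

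(d) There is $d\in\mathcal X-x_t$ with $|d|\le\varepsilon$ and $\langle\nabla m_\ell(x_t),d\rangle\le-\varepsilon^2$ for all $\ell$. By uniform Hölder continuity, these derivatives stay below $-\varepsilon^2/2$ on a fixed initial fraction of the segment. Apply (12). ∎

## 5. Convergence

### 5.1. Global Convergence

**Theorem 2.** Algorithm 1 satisfies $\bar h_t\to0$ and $\liminf\chi_t=0$.

*Proof.* Suppose first that $\inf\Delta_t=0$. Since $\bar h_t$ is nonincreasing and at most $2\Delta_t$, it tends to $0$. Moreover, there are unsuccessful iterations with arbitrarily small radius. Lemma 6(c) then gives $\liminf\chi_t=0$.

Suppose now that $\inf\Delta_t>0$. A successful iteration decreases $f_1$ by at least $\gamma\pi_t$, so these $\pi_t$ are summable. The radius is therefore enlarged only finitely often. It follows that only finitely many iterations are unsuccessful, and so $\pi_t\to0$.

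Lemma 6(d) gives $\chi_t^m\to0$, and Step 5 gives $h_t\to0$. If $\chi_t$ were eventually bounded away from $0$, Lemma 6(b,c) would contradict $\pi_t\to0$. ∎

### 5.2. Superlinear Convergence

If the iterates converge, their limit is critical by Theorem 2 and Lemma 1(d).

**Assumption 2.** The iterates converge to a nondegenerate critical point $x^*$.

Under this assumption $\chi_t\to0$, and (2) holds from some index $t_0$ on. We first show that the sampling radius cannot be too small twice in a row.

**Lemma 7.** Under Assumption 2, $\chi_t\le C\bar h_{t+1}\le C\bar h_t$ for $t\ge t_0$.

*Proof.* The trust region shrinks only in iterations $s$ with $\Delta_s>c_1\chi_s$. Together with (2), this gives $\Delta_t\ge c\chi_t$.

If $h_t>c_1\chi_t$, then $\bar h_{t+1}\ge c_1\chi_t$. Otherwise Lemma 6(c) gives $h_{t+1}\ge\min\{\bar h_t,\Delta_t/2,\chi_t/2\}$. In both cases $\bar h_{t+1}\ge\min\{\bar h_t,c\chi_t\}$. By induction,
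$$\bar h_{t+1}\ge\min\{\bar h_{t_0},\ c\min_{t_0\le s\le t}\chi_s\},$$
and (2) finishes the proof. ∎

Choose $\kappa$ so large that, with $r_t=\kappa\bar h_t$, the ball $B(x_t,r_t)$ contains the current sample simplex and $r_t\ge3\chi_t/\sigma$ for $t\ge t_0$.

Call the iterations $2Da,\dots,2D(a+1)-1$ the *$a$-th sweep*, and put $b_a=\bar h_{2Da}$.

**Lemma 8.** Under Assumption 2 there is a nonincreasing sequence $\eta_t\to0$ with $\eta_t\ge2^{-t}$ such that the models of iteration $t$ satisfy
$$\max_\ell\max_{B(x_t,r_t)}|\nabla m_\ell-\nabla f_\ell|\le\eta_t\bar h_t.\tag{13}$$
If $b_{a+1}/b_a\to0$, one can take $\eta_t\le Ce^{-ct}$.

*Proof.* Fix a late sweep $a$ and let $t\ge2D(a+1)$. Each simplex $i$ is used in two consecutive iterations of the sweep. Let $s$ be the one with the larger sampling radius. Then $h_s$ equals $\bar h_s$ or $\bar h_{s+1}$. Hence $b_{a+1}\le h_s\le b_a$, and (2) and Lemma 7 give $|x_s-x_t|\le Ch_s$.

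The sites sampled in iteration $s$ thus have the form
$$x_t+h_s(o_i+v_{i,j}),\qquad o_i=(x_s-x_t)/h_s-x_s,\qquad |o_i|\le C .$$
For $Q\ne0$, a point attaining the maximum in (10) has $c\le|o_i+v_{i,j}|^2\le C$, because $|Q(y)|\le\|Q\||y|^2$. Consequently, for a suitable $C_2$, the shell about $x_t$ indexed by
$$I_a=\{j:\ b_{a+1}/C_2\le2^j\le C_2b_a\}$$
satisfies (ii), with a constant independent of $a$ and $t$.

Fix $\Gamma>\max\{4C_2^2,2\kappa C_2\}$. There are two cases.

*Case 1: $b_{a+1}>b_a/\Gamma$ for infinitely many $a$.* These intervals $I_a$ have bounded length, so their shells also satisfy (i) with a fixed constant. Since $b_a\to0$, infinitely many of them give pairwise disjoint shells. Each of these avoids $B(x_t,r_t)$ for large $t$. The number $T$ available in Theorem 1 therefore tends to infinity with $t$.

*Case 2: $b_{a+1}\le b_a/\Gamma$ for all large $a$.* The shells of the late even sweeps $a\le t/(2D)-2$ are disjoint from each other and from $B(x_t,r_t)$. For large $t$ there are at least $t/(5D)$ of them.

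The database has at most $(n+2)(t+1)$ sites. So at least half of these shells contain at most $20D(n+2)$ sites each. A site lies in at most three annuli, so these shells satisfy (i) with a fixed constant. Theorem 1 applies with $T\ge t/(10D)$.

In both cases Theorem 1 gives (13) with a factor tending to $0$. Add $2^{-t}$ to this factor and take suprema over later indices to obtain $\eta_t$. If $b_{a+1}/b_a\to0$, Case 2 holds and the decay is exponential. ∎

**Theorem 3.** Let $n\ge2$ and let Assumptions 1 and 2 hold. Then there are $c,C>0$ such that
$$|x_t-x^*|+\omega(x_t)\le Ce^{-ct^2}\qquad\text{for all }t .$$
In particular, accuracy $\varepsilon$ is reached after $O(\sqrt{\log(1/\varepsilon)})$ evaluations.

*Proof.* Put $\varepsilon_t=\eta_t\bar h_t$. This sequence is nonincreasing. Let $t$ be large, and suppose that $\chi_t>M\varepsilon_t$ for a constant $M\ge4$ to be chosen.

For $y\in\mathcal X$ with $|y-x_t|=3\chi_t/\sigma$, (1) and (13) give
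$$\max_\ell\,[m_\ell(y)-m_\ell(x_t)]\ge(3\chi_t-\chi_t-\varepsilon_t)|y-x_t|>0 .$$
Since $\mathcal C_t$ is connected, it follows that
$$|x_t^+-x_t|<3\chi_t/\sigma.\tag{14}$$
Actual and predicted decreases therefore differ by at most
$$\frac{3}{M\sigma}\,\chi_t\min\{\chi_t,\Delta_t\}.$$
By Lemma 6(b), we can fix $M$ so large that every such iteration is successful.

Every late unsuccessful iteration $s$ thus satisfies $\chi_s\le M\varepsilon_s\le2M\eta_s\Delta_s$. If $s$ is the last unsuccessful iteration before $t$, then $\Delta_t\ge\Delta_s/2$ and $\chi_t\le C\chi_s$. Hence $\chi_t/\Delta_t\le C\eta_s$. If there are only finitely many unsuccessful iterations, $\Delta_t$ is bounded away from $0$. In either case $\chi_t/\Delta_t\to0$.

Now let $t$ be large. If $\chi_t>M\varepsilon_t$, then by (14) the accepted point $x_{t+1}=x_t^+$ lies in the interior of $B(x_t,\Delta_t)$. It is critical for the model by Lemma 6(a). Lemma 1(b) and (13) then give $\chi_{t+1}\le\varepsilon_t$. If instead $\chi_t\le M\varepsilon_t$, then (2) gives $\chi_{t+1}\le C\varepsilon_t$.

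So in all cases $\chi_{t+1},\chi_{t+2}\le C\varepsilon_t$. For $s=t+1,t+2$, Step 5 yields
$$h_{s+1}\le\chi_s+\varepsilon_s+2^{-s}h_s\le C\varepsilon_t.$$
We have shown that
$$\bar h_{t+3}\le C\eta_t\bar h_t.\tag{15}$$

Since $\eta_t\to0$ and $2D\ge3$, this implies $b_{a+1}/b_a\to0$. By the last part of Lemma 8, we may repeat the argument with $\eta_t\le Ce^{-ct}$. Iterating (15) then gives $\bar h_t\le Ce^{-ct^2}$. Lemma 7, (2) and Lemma 1(a) complete the proof. ∎

**Corollary 1.** Let $n\ge2$ and let Assumption 1 hold. If all objectives are strongly convex, the iterates converge to a Pareto optimal point at the rate of Theorem 3.

*Proof.* By Theorem 2 and Lemma 1(d), some cluster point $x^*$ is critical. By the minimax theorem it has a multiplier $\lambda$, and it is the unique minimizer of $\sum\lambda_\ell f_\ell$ on $\mathcal X$. Hence it is Pareto optimal. Since $f(x_t)$ is monotone, all cluster points have the value $f(x^*)$, so they equal $x^*$. Thus Assumption 2 holds. ∎

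## 6. Examples

Two examples show the limits of Theorem 1. In both, $n=1$, $z=0$ and $f(x)=x^2/2$. The model $m$ is then the natural cubic spline, which is affine beyond its outermost sites. Let $y_0=0$ and $r=y_1<\dots<y_N=1$, with $y_{i+1}\ge8y_i$.

**Example 1 (The gain is no faster than exponential).** Take $\Xi=\{0,\pm y_1,\dots,\pm y_N\}$. The pairs $\pm y_i$, $i\ge2$, give $T=N-1$ disjoint $1$-poised shells.

The error $f-m$ is an even $C^2$ piecewise cubic vanishing on $\Xi$. Put $M_i=(f-m)''(y_i)$ and $l_i=y_i-y_{i-1}$. Continuity of the first derivative gives $M_1=-2M_0$ and
$$l_iM_{i-1}+2(l_i+l_{i+1})M_i+l_{i+1}M_{i+1}=0\qquad(1\le i<N).$$
Hence $|M_{i+1}|\le5\max\{|M_i|,|M_{i-1}|\}$. Since $M_N=1$, we get $|M_0|\ge5^{-N}$. Markov's inequality for the quadratic $(f-m)'$ on $[0,r]$ yields
$$\max_{[0,r]}|f'-m'|\ge5^{-T}r/40 .$$
This holds however small $r$ is. So the factor $\theta^T$ cannot be replaced by a faster decaying function of $T$, nor by one that tends to zero with $r$ for fixed $T$.

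**Example 2 (Poisedness for quadratic forms is not enough).** Take $\Xi=\{0,y_1,\dots,y_N\}$. Each of the above shells still satisfies (ii) for quadratic forms, but $x^2-|x|x\in\mathcal Q$ vanishes at all sites. The model is affine on $[-r,0]$. Hence $\max_{[-r,0]}|f'-m'|\ge r/2$ for every $N$, and nothing is gained.

## 7. Conclusion

Recycled sites improve the order of a cubic RBF surrogate. Each poised shell of old data improves the error bound by a constant factor, even when it lies far outside the trust region. Cycling through finitely many generic simplices produces such shells. The resulting multiobjective method converges superlinearly with $n+2$ feasible evaluations per iteration and a linear tail.

The results are asymptotic. We have not tracked the dependence of the constants on $n$, and we assume exact arithmetic, exact solution of Step 3, and $C^p$ objectives. We do not claim that $e^{-ct^2}$ is the exact rate of the algorithm. It remains open whether $C^3$ smoothness suffices in every dimension, and which rates hold when the number of recycled sites is capped as in [1].

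## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* (a) If $d$ attains $\omega(x)$ and $\rho=\min\{1,\omega(x)\}$, then $\rho d$ satisfies Definition 1 for this $\rho$. Conversely, $\chi(x)>0$ provides a descent direction.

(b) Let $\varepsilon=\max_\ell|g_\ell-g'_\ell|<\rho$. If $d$ satisfies Definition 1 for $(g,\rho)$, then $(1-\varepsilon/\rho)d$ satisfies it for $(g',\rho-\varepsilon)$. Now exchange $g$ and $g'$.

(c) Suppose $\rho>\chi(x)$ and $a:=-\max_\ell\langle\nabla f_\ell(x),d\rangle>\chi(x)\rho$. Then $\rho'=\min\{\rho,a/\rho\}$ exceeds $\chi(x)$, but $(\rho'/\rho)d$ satisfies Definition 1 for $\rho'$. This is a contradiction. The case $\rho=\chi(x)$ follows by taking a limit.

(d) If $\chi(x_i)$ stays away from $0$ along a subsequence, a cluster point of the corresponding directions is a descent direction at $x$. Conversely, if $y-x$ is a descent direction at $x$, then $y-x_i$ is eventually one at $x_i$ with a uniform margin. Apply (a). ∎

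*Proof of Lemma 2.* Let $y\ne x$ and $\rho=\max\{\chi(x),|y-x|\}$. Near $x^*$ we have $\rho\le1$. By Lemma 1(c) and the minimax theorem, some convex combination $f_\lambda=\sum\lambda_\ell f_\ell$ satisfies
$$\langle\nabla f_\lambda(x),d\rangle\ge-\chi(x)\rho\qquad\text{for all }d\in\mathcal X-x,\ |d|\le\rho .$$
By scaling, $\langle\nabla f_\lambda(x),u-x\rangle\ge-\chi(x)\max\{1,|u-x|\}$ for all $u\in\mathcal X$.

As $x\to x^*$, these vectors $\lambda$ therefore approach the compact set of multipliers. So there are a ball around $x^*$ and $\sigma\in(0,1]$ such that, for $x,y$ in this ball, $\nabla^2f_\lambda\succeq2\sigma\,\mathrm{Id}$ throughout it. Taylor's theorem gives (1).

For $x=x_t$ and $y=x_{t'}$, the left side of (1) is nonpositive. This gives the first part of (2).

For the second part, let $L\ge1$ be a local Lipschitz constant of the gradients, and let $d$ attain $\chi(x_{t'})$. The feasible point $y=x_{t'}+d/L$ is near $x^*$ and satisfies
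$$f_\ell(y)\le f_\ell(x_t)-\chi(x_{t'})^2/(2L)\qquad\text{for all }\ell .$$
The right side of (1) with $x=x_t$ is at least $-\chi(x_t)^2/\sigma$. Hence $\chi(x_{t'})^2\le(2L/\sigma)\chi(x_t)^2$. ∎

## References

1. Berkemeier, M.; Peitz, S. Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444, 2021.
2. Wild, S.M.; Regis, R.G.; Shoemaker, C.A. ORBIT: Optimization by radial basis function interpolation in trust-regions. *SIAM J. Sci. Comput.* **2008**, *30*, 3197–3219.
3. Wild, S.M.; Shoemaker, C.A. Global convergence of radial basis function trust region derivative-free algorithms. *SIAM J. Optim.* **2011**, *21*, 761–781.
4. Thomann, J.; Eichfelder, G. A trust-region algorithm for heterogeneous multiobjective optimization. *SIAM J. Optim.* **2019**, *29*, 1017–1047.
5. Gonçalves, D.S.; Gonçalves, M.L.N.; Melo, J.G. A cubic regularization method for multiobjective optimization. arXiv:2506.08181, 2025.
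6. Fliege, J.; Graña Drummond, L.M.; Svaiter, B.F. Newton's method for multiobjective optimization. *SIAM J. Optim.* **2009**, *20*, 602–626.
7. Dennis, J.E.; Schnabel, R.B. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*; Prentice-Hall, 1983.
8. Rodomanov, A.; Nesterov, Y. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* **2021**, *31*, 785–811.
9. Schaback, R. Superconvergence of kernel-based interpolation. arXiv:1607.04219, 2016.
10. Hangelbroek, T. The penalized Lebesgue constant for surface spline interpolation. arXiv:0911.1815, 2009.
11. Mayboroda, S.; Maz'ya, V. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.* **2014**, *196*, 1–68.
12. Wendland, H. *Scattered Data Approximation*; Cambridge University Press, 2005.
13. Powell, M.J.D. UOBYQA: Unconstrained optimization by quadratic approximation. *Math. Program.* **2002**, *92*, 555–582.
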